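# Discrete-Time Mean Field Type Games: A Sharp Lower Bound on Team-Level Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambrecht and Laurière obtain stationary Nash equilibria for a class of discounted Mean Field Type Games (MFTGs) in which the central player of each team randomizes with an atomless variable. We determine how far this requirement can be weakened. We consider, with $m\ge2$ teams, those of their games that are additive or whose reference measure is atomless and dominates the initial law. Exact closed-loop Markov equilibria exist throughout this class if and only if the atoms $r_1\ge r_2\ge\cdots$ of each central player's variable satisfy $m r_k\le 1-r_1-\dots-r_{k-1}$ for every $k$. No finitely valued variable qualifies, and the least possible entropy is $m\log_2m-(m-1)\log_2(m-1)$ bits. The lower bound uses their own turn-by-turn dynamics, with two sites and any resampling probability above $1/2$. There, Lipschitz additive costs can force any prescribed Borel lottery over $m$ actions, almost everywhere on an open box of mean fields. The lottery is played at all large times in every equilibrium, stationary or not.

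## 1. Introduction

Many strategic situations oppose a few large groups whose members share an objective. Mean field games [9, 14] describe a continuum of selfish agents, and mean field control describes a continuum of cooperating ones. MFTGs [5] combine the two: several cooperative teams compete, each directed by a central player. Randomness can enter a team's decisions at two levels. Agents may draw their actions independently, which only affects the composition of the team. The central player may also draw one instruction for everybody, which makes the team's state–action law itself random.

Lambrecht and Laurière [13] give a discrete-time framework with both levels, building on the single-team theory of [3]. They lift the MFTG to a Markov game on the mean fields and deduce the existence of stationary equilibria from a theorem of Dufour and Prieto-Rumeau [7]. Each central player is given an atomless random variable at every step.

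One may suspect that this variable is only a convenience. A single team has a pure optimal policy. In the example of [13], one team moves at a time, and backward induction gives a pure equilibrium for every finite horizon. Moreover, the common noise gives the mean fields a density, which is the usual setting for purification. We show that team-level randomization is nevertheless necessary, and we find how much is needed.

The closest earlier results concern games with additive rewards and additive transitions (ARAT), for which existence goes back to [8]; see also [6]. For finite two-player ARAT games, Raghavan, Tijs and Vrieze [19] showed that pure stationary equilibria can fail to exist, and that mixing two actions per state is enough. Our upper bound is an $m$-player version of their reduction. Our lower bound has no finite counterpart, since backward induction and a diagonal argument give every finite ARAT game a pure time-dependent Markov equilibrium.

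In atomless ARAT models, Nowak [18] obtained pure stationary approximate equilibria. For finite action sets, Jaśkiewicz and Nowak [10] obtained exact pure equilibria in policies that also use the previous state. We consider exact equilibria in the policies of [13], which use the date and the current state. Without additivity, Levy and McLennan [15] showed that absolutely continuous transitions do not guarantee even a randomized stationary equilibrium. All our games have one, and the question is what it must look like.

We make three contributions.

1. For the two-site dynamics of [13] with resampling probability above $1/2$, we construct additive costs that **force an arbitrary Borel lottery over $m$ actions** on a box of states, at all large times and in every equilibrium (Theorem 4.4). The existence theorem of [13] therefore cannot be improved to pure policies, even time-dependent ones, or to continuous stationary strategies.
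2. We show that the Young measure assumption of [13] is **equivalent to almost everywhere additivity** when the reference measure is atomless (Lemma 5.2). Lotteries over $m$ actions then suffice in the class that we study (Proposition 5.3).
3. We **characterize the randomization variables** that guarantee existence in this class (Theorem 4.3).

Section 2 explains the idea of the example. Sections 3 and 4 give the notation, the model and the statements. Section 5 proves the upper bound, Section 6 constructs the example, and Section 7 combines the two. The proofs of the technical lemmas are in the appendices.

## 2. Intuition: Why the Common Noise Cannot Replace a Lottery

This section is informal. Team 1 has $m$ actions that move the same mass, and the $j$-th one imposes a cost on team $j\ge2$. These costs average to zero when team 1 uses a prescribed lottery $p(x)$ at the mean field $x$.

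A pure policy can imitate $p$ by switching rapidly among the actions as $x$ varies, because the other teams only see averages over the noise. But these averages, taken together, determine the function being averaged, so an imitation always leaves an error. The other teams react to the error. At earlier dates, their reaction shifts the optimal move of team 1 by some $\tau>0$.

We design the cost of team 1 so that a shift $\tau$ obliges it to imitate $p$ with accuracy of order $\tau$. When the teams interact weakly, this loop shrinks errors backward in time. With a finite horizon, errors can originate at the terminal date. With an infinite horizon they must eventually vanish, and only the lottery itself achieves this.

## 3. Notation and Terminology

We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability vectors on $[m]$, and $\|\cdot\|$ for the supremum norm. The vector $(c,x_{-i})$ is $x$ with its $i$-th coordinate replaced by $c$. A function of a state and an action is **Carathéodory** if it is Borel in the state and continuous in the action.

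A **device** is a probability measure $\rho$ on a Borel space $\Theta$. We list the masses of its atoms as $r_1\ge r_2\ge\cdots$, completed with zeros, and set $T_k=1-\sum_{l<k}r_l$. The device is **$m$-divisible** if
$$m\,r_k\le T_k\qquad\text{for every }k\ge1.$$
Atomless devices are $m$-divisible. The entropy of $\rho$ is $-\sum_k r_k\log_2r_k$ if $\rho$ is purely atomic, and $+\infty$ otherwise.

## 4. Definition of the Model and Main Results

### 4.1. The MFTG and its lifted game

We recall the model of [13]. Team $i\in[m]$ has a state space $\mathfrak X^i$ and an action space $\mathfrak A^i$. Its representative agent follows
$$X^i_{n+1}=F^i\bigl(X^i_n,\alpha^i_n,a_n,\varepsilon^i_{n+1},\varepsilon^{0,0}_{n+1},\varepsilon^{0,i}_{n+1}\bigr),$$
where the three noises are idiosyncratic, global and team-specific. Here $a_n=(a^1_n,\dots,a^m_n)$, and $a^i_n$ is the law of $(X^i_n,\alpha^i_n)$ given all the common randomness.

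The first marginals of the $a^i_n$ form the profile of mean fields $\mu_n\in S=\prod_i\mathcal P(\mathfrak X^i)$. The **initial law** $\hat\eta$ is the law of $\mu_0$. Given $\gamma\in(0,1)$, team $i$ minimizes
$$J^i=\mathbb E\sum_{n\ge0}\gamma^nf^i(X^i_n,\alpha^i_n,a_n).$$

A **closed-loop policy** draws $\alpha^i_n$ from a Borel kernel $\pi^i_n(X^i_n,\mu_n,\vartheta^{0,i}_n)$. The variables $\vartheta^{0,i}_n$ are independent of each other and of the other sources of randomness. Their law $\rho^i$ is the device of team $i$. In [13] the devices are atomless. We allow arbitrary devices and change nothing else. A **Nash equilibrium** is a profile of closed-loop policies, possibly time-dependent, against which no team has a better closed-loop policy.

The **lifted game** has state space $S$. The actions of player $i$ at $\mu$ form the set $U^i(\mu)$ of laws on $\mathfrak X^i\times\mathfrak A^i$ with first marginal $\mu^i$, and $U(\mu)=\prod_iU^i(\mu)$. From now on, "action" means such a law. The costs are $\hat f^i(\mu,a)=\int f^i(\cdot,\cdot,a)\,da^i$, and $P(\cdot\mid\mu,a)$ is the law of the next profile of mean fields. A **level-1 policy** is a sequence of Borel maps $\mu\mapsto\sigma^i_n(\mu)\in\mathcal P(U^i(\mu))$. It is **pure** if all its values are Dirac masses.

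A closed-loop policy induces the level-1 policy
$$\sigma^i_n(\mu)=\text{the image of }\rho^i\text{ under }\ \theta\mapsto\mu^i(dz)\,\pi^i_n(z,\mu,\theta)(d\alpha).\tag{1}$$
A closed-loop profile and the profile it induces have the same total costs [13, Section 6]. This remains true for arbitrary devices, since each device can be enlarged by a uniform variable that the policy ignores.

### 4.2. Assumptions

The following are the regularity assumptions of [13].

**Assumption 1.** The spaces $\mathfrak X^i$ and $\mathfrak A^i$ are compact and metrizable, and the $\hat f^i$ are bounded Carathéodory functions.

**Assumption 2.** For some $\lambda\in\mathcal P(S)$, the measures $P(\cdot\mid\mu,a)$ have a jointly measurable density with respect to $\lambda$. As an element of $L^1(\lambda)$, this density is continuous in $a$.

Identify stationary level-1 policies that agree $\lambda$-a.e. Their **narrow topology** is generated by the maps $\sigma^i\mapsto\iint g(\mu,a^i)\,\sigma^i(\mu)(da^i)\,\lambda(d\mu)$, where $g$ is Carathéodory and dominated by a function in $L^1(\lambda)$. For a stationary profile $\sigma$, let $h_\sigma(\mu)=\int h(\mu,a)\prod_i\sigma^i(\mu)(da^i)$.

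**Assumption 3.** For $h=\hat f^i$, and for $h=Pv$ with $v$ bounded and Borel, the map $\sigma\mapsto h_\sigma$ is continuous from the product narrow topology to the weak-$*$ topology of $L^\infty(\lambda)$.

We use one external existence result.

**Theorem 4.1** ([7, Theorem 3.2], as applied in [13, Section 7]). *Under Assumptions 1–3, the lifted game with initial law $\lambda$ has a stationary Nash equilibrium.*

A function $h$ is **additive at $\mu$** if $h(\mu,a)=\sum_ih^i(a^i)$ on $U(\mu)$ for some functions $h^i$. The game is **additive** if all the functions $\hat f^i$ and $Pv$ are additive at every $\mu$.

**Definition 4.2.** The class $\mathcal C_m$ consists of the $m$-team games that satisfy Assumptions 1 and 2 and one of the following:

- (a) Assumption 3 holds, $\lambda$ is atomless, and $\hat\eta\ll\lambda$;
- (b) the game is additive, with any initial law.

Case (b) implies Assumption 3, by Lemma 5.2 below. It covers the sufficient conditions in [13, Section 7.2] and the example in [13, Section 8]. Remark 7.1 explains why some restriction of this kind is needed.

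### 4.3. The two-site dynamics

Our example uses the dynamics of [13, Section 8] with $\mathfrak X^i=\{0,1\}$ and $\mathfrak A^i=\{-1,0,1\}$. At each step one team is selected uniformly, and its agents add their moves to their positions modulo 2. Every agent of every team is then resampled with probability $\beta$. Each team resamples from its own random law, drawn uniformly and independently of the other teams.

Identify $\mu^i$ with $x_i=\mu^i(\{1\})$, so that $S=[0,1]^m$. An action $a^i$ is a vector in $\mathbb R^6$. Its **target**
$$c^i=c(a^i)=a^i(0,-1)+a^i(0,1)+a^i(1,0)$$
is the mass at site 1 after the move. Every target in $[0,1]$ is available at every state.

Let $b=1-\beta$ and $W(t)=[bt,bt+\beta]$. For a bounded Borel function $v$, let $\bar v(y)$ be its average over the box $\prod_iW(y_i)$. For $a\in U(x)$ we then have
$$Pv(x,a)=\frac1m\sum_{i=1}^m\bar v(c^i,x_{-i}).\tag{2}$$
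This is additive, and [13] verifies Assumption 2 with $\lambda$ the Lebesgue measure.

### 4.4. Main results

**Theorem 4.3.** *Let $m\ge2$, and let $\rho^1,\dots,\rho^m$ be devices. The following are equivalent.*

1. *With these devices, every game in $\mathcal C_m$ has a stationary Nash equilibrium.*
2. *With these devices, every game in $\mathcal C_m$ has a Nash equilibrium.*
3. *Each $\rho^i$ is $m$-divisible.*

The main work is in the following construction.

**Theorem 4.4.** *Consider the two-site dynamics with $m\ge2$, $\beta\in(1/2,1)$ and $\gamma\in(0,1)$. There are a nonempty open box $R\subset[0,1]^m$ and distinct actions $\mathsf a_1(x),\dots,\mathsf a_m(x)\in U^1(x)$, affine in $x\in R$, with the following property.*

*For every Borel map $p:\mathbb R^m\to\Delta_m$, there are Lipschitz additive costs such that, whatever the initial law and the devices, every Nash equilibrium satisfies*
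$$\sigma^1_n(x)=\sum_{k=1}^mp_k(x)\,\delta_{\mathsf a_k(x)}\qquad\text{for Lebesgue-a.e. }x\in R\tag{3}$$
*for all sufficiently large $n$. At these times the state has a positive density on $(0,1)^m$. If $p$ is $C^\infty$, then so are the costs.*

**Corollary 4.5.** *Let $m\ge2$.*

1. *A device in a profile satisfying the conditions of Theorem 4.3 takes infinitely many values. Its entropy is at least $m\log_2m-(m-1)\log_2(m-1)$, with equality exactly for the geometric law $r_k=\frac1m(1-\frac1m)^{k-1}$.*
2. *There is an additive two-site game with $C^\infty$ costs in which every Nash equilibrium makes team 1 mix $m$ actions with positive probability. In particular, no equilibrium is pure.*
3. *There is an additive two-site game with Lipschitz costs in which the strategy $\sigma^1$ of every stationary equilibrium is discontinuous at every point of $R$, even after modification on a null set.*

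For two teams the bound is exactly two bits. It is the entropy of a device that has to serve at all states; each single lottery in (3) has entropy at most $\log_2m$.

## 5. Lotteries over $m$ Actions Suffice

We begin with two lemmas, proved in Appendix A. Suppose that Assumptions 1 and 2 hold, and fix a level-1 profile $\sigma$. The **best-response values** of player $i$ are the uniformly bounded Borel functions that solve
$$V^i_n(\mu)=\min_{a^i\in U^i(\mu)}Q^i_n(\mu,a^i),\qquad Q^i_n(\mu,a^i)=\int\bigl(\hat f^i+\gamma PV^i_{n+1}\bigr)(\mu,a)\prod_{j\ne i}\sigma^j_n(\mu)(da^j).\tag{4}$$
By contraction, they exist, are unique, and are the uniform limits of the finite-horizon recursions with zero terminal value. We call the minimizers in (4) **optimal** at $(n,\mu)$.

**Lemma 5.1.** *Under Assumptions 1 and 2:*

1. *A level-1 profile $\sigma$ is an equilibrium of the lifted game if and only if, for all $i$ and $n$, the lottery $\sigma^i_n(\mu_n)$ is almost surely carried by optimal actions. This holds for any bounded Carathéodory lifted costs.*
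2. *For any devices, a closed-loop profile is a Nash equilibrium if and only if the profile (1) is an equilibrium of the lifted game.*

**Lemma 5.2.** *Under Assumption 1, let $h$ be bounded and Carathéodory. If $h$ is additive at $\lambda$-a.e. state, then $\sigma\mapsto h_\sigma$ is continuous in the sense of Assumption 3. The converse holds when $\lambda$ is atomless.*

**Proposition 5.3.** *The lifted game of every game in $\mathcal C_m$ has a stationary equilibrium of the form $\sigma^i(\mu)=\sum_{k=1}^mp^i_k(\mu)\,\delta_{a^i_k(\mu)}$, with $p^i$ and $a^i_k$ Borel.*

*Proof.* In case (b), replace $\lambda$ by $(\lambda+\hat\eta)/2$, as in [6]. Assumption 2 is preserved. By Lemma 5.2, in both cases Assumptions 1–3 hold, $\hat\eta\ll\lambda$, and each of the functions $\hat f^j$ and $Pv$ is additive $\lambda$-a.e.

Let $\sigma$ be given by Theorem 4.1. Its best-response values $V^j$ do not depend on $n$. Outside a Borel $\lambda$-null set,
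$$(\hat f^j+\gamma PV^j)(\mu,a)=\sum_iH^{ji}(\mu,a^i)\qquad\text{on }U(\mu),$$
with bounded Carathéodory functions $H^{ji}$; see (14). By Lemma 5.1 at time 0, for a.e. $\mu$ the lottery $\sigma^i(\mu)$ is carried by the compact set of minimizers of $H^{ii}(\mu,\cdot)$.

The map $(H^{ji}(\mu,\cdot))_{j\ne i}$ sends this set into $\mathbb R^{m-1}$. Carathéodory's convexity theorem therefore gives a lottery $\tilde\sigma^i(\mu)$ on at most $m$ minimizers such that
$$\int H^{ji}(\mu,\cdot)\,d\tilde\sigma^i(\mu)=\int H^{ji}(\mu,\cdot)\,d\sigma^i(\mu)\qquad\text{for all }j.$$
By Filippov's theorem [1, Theorem 18.17], the weights and the actions can be chosen Borel in $\mu$. On the exceptional null set, use any Borel selector of $U^i$.

Replacing $\sigma$ by $\tilde\sigma$ leaves the right-hand side of (4) unchanged for a.e. $\mu$. Since $P$ does not charge null sets, the best-response values and the optimal actions are also unchanged a.e. Starting from $\hat\eta$, the law of every $\mu_n$ is absolutely continuous with respect to $\lambda$. By Lemma 5.1, $\tilde\sigma$ is an equilibrium. ∎

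## 6. Example

This section proves Theorem 4.4. Throughout, $C$ denotes constants that depend only on $m$, $\beta$, $\gamma$ and the intervals and cutoff functions fixed below. "A.e." refers to Lebesgue measure.

### 6.1. Construction of the costs

Since $b<1/2<\beta$, we can split $[0,1]$ into
$$M=(b,\beta)\qquad\text{and}\qquad E=[0,b]\cup[\beta,1].$$
Every window $W(t)$ contains $M$ and has both of its endpoints in $E$.

Fix disjoint closed intervals $I,I_0,I_1\subset M$ of positive length, with $1/2\notin I$. Fix $\delta>0$ such that $2\delta\le1/2-b$ and such that $N=[1/2-\delta,1/2+\delta]$ does not meet $I$. Define
$$I'=\beta+bI\subset(\beta,1),\qquad B=\operatorname{int}(I'\times I^{m-1}),\qquad R=bB\subset(0,b)^m.$$
Team 1 will play the lottery on $R$, and the other teams will react to its errors on $B$. Let $\chi_B,\chi_R:\mathbb R^m\to[0,1]$ be smooth and positive exactly on $B$ and on $R$, respectively.

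For $x_1\le b$, $|\tau|\le\delta$ and $k\in[m]$, let $\mathsf a_k(x,\tau)$ be the action with the following masses.

| (site, move) | $(1,0)$ | $(0,1)$ | $(0,-1)$ | $(0,0)$ |
|---|---|---|---|---|
| mass | $x_1$ | $k\delta/m$ | $1/2-\tau-x_1-k\delta/m$ | $1/2+\tau$ |

These masses are nonnegative, and the target is $1/2-\tau$. Set $\mathsf a_k(x)=\mathsf a_k(x,0)$. Choose smooth $[0,1]$-valued functions $\psi_j$ of the mass $a^1(0,1)$ such that $\psi_j(\mathsf a_k(x,\tau))=\mathbf 1_{j=k}$.

The next lemma, proved in Appendix B, provides pure imitations of $p$.

**Lemma 6.1.** *There are closed sets $Z_1,\dots,Z_m$ with union $\overline R\times[-\delta,\delta]$, each containing $\overline R\times\{0\}$, with the following property. For $\tau\ne0$, the sections $Z_k(\tau)=\{x:(x,\tau)\in Z_k\}$ overlap in null sets, and for every box $\mathsf W$,*
$$\Bigl|\int_{\mathsf W}\chi_R\,\bigl(\mathbf 1_{Z_k(\tau)}-p_k\bigr)\,dx\Bigr|\le C|\tau|.$$

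Every closed subset of a Euclidean space is the zero set of a nonnegative smooth function. Let $D:\mathbb R^m\times\mathbb R^6\to[0,\infty)$ be smooth, with zero set
$$\{(x,a^1):x\notin R\}\ \cup\ \bigcup_k\bigl\{(x,\mathsf a_k(x,\tau)):(x,\tau)\in Z_k\bigr\}.$$
Let $\omega_E,\omega_I,\omega_0,\omega_1:[0,1]\to[0,1]$ be smooth, with disjoint supports, and equal to 1 on $E,I,I_0,I_1$, respectively. Put
$$\begin{aligned}
\ell^1(t,c)&=\omega_0(t)\,c+\omega_1(t)(1-c)+\omega_E(t)(c-\tfrac12)^2,\\
\ell^j(t,c)&=\omega_0(t)\,c+\omega_1(t)(1-c)+\omega_E(t)\,c+\omega_I(t)(c-t)^2,\qquad j\ge2.
\end{aligned}$$
For a constant $\kappa>0$, to be taken small independently of $p$, define
$$\begin{aligned}
g^1(x,a)&=\ell^1(x_1,c^1)+D(x,a^1)+\kappa\,\chi_B(x)\sum_{j\ge2}(c^j-x_j)^2,\\
g^j(x,a)&=\ell^j(x_j,c^j)+\kappa\,\chi_R(x)\bigl(\psi_j(a^1)-p_j(x)\bigr),\qquad j\ge2.
\end{aligned}\tag{5}$$

The term $\Phi^j=\kappa\chi_Rp_j$ is only Borel. We remove it by potential-based shaping [17], taking as the costs of the MFTG
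$$f^1=g^1,\qquad f^j=g^j+\Phi^j-\gamma P\Phi^j=\ell^j+\kappa\chi_R\psi_j-\gamma P\Phi^j.$$
Since $x$ is a linear function of $a$, these are functions of $a$ alone, and they equal their lifted costs. By (2) they are additive and Lipschitz, and they are smooth if $p$ is.

By telescoping, the total costs for $f^j$ and $g^j$ differ by $\int\Phi^j\,d\hat\eta$ under every profile. The two lifted games therefore have the same equilibria, and we work with the Carathéodory costs (5).

By Lemma 5.1, it is enough to study a level-1 equilibrium $\sigma$, for an arbitrary initial law. We fix one, and let $V^i_n$ be its best-response values.

### 6.2. Optimal actions

The functions $\ell^1+D$ and $\ell^j$ are nonnegative, with minimum zero over the available actions. Hence $\|V^i_n\|\le m\kappa+\gamma\|V^i_{n+1}\|$. It follows that $\|V^i_n\|\le C\kappa$ and that $\bar V^i_n$ is $C\kappa$-Lipschitz.

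By (2), the optimal actions of team $i$ at $(n,x)$ minimize
$$\ell^i(x_i,c^i)+\frac\gamma m\bar V^i_{n+1}(c^i,x_{-i}),\tag{6}$$
plus $D(x,a^1)$ when $i=1$. For small $\kappa$ we obtain two facts.

- **(O1)** If $x_i\in I_s$ with $s\in\{0,1\}$, the optimal target of team $i$ is $s$. If $j\ge2$ and $x_j\in E$, the optimal target of team $j$ is $0$.
- **(O2)** If $x_1\in E$, every target minimizing (6) for team 1 lies in the interior of $N$. At every state, the optimal actions of team 1 are exactly those that minimize (6) and satisfy $D=0$.

In (O1), the slope $\pm1$ of $\ell^i$ dominates the continuation term. In (O2), comparison with the target $1/2$ gives $(c-\frac12)^2\le C\kappa|c-\frac12|$. If $x\in R$, every target in $N$ is achieved by an action with $D=0$, because the $Z_k$ cover $\overline R\times[-\delta,\delta]$. If $x\notin R$, then $D(x,\cdot)=0$. The same bounds and facts hold for the finite-horizon recursions.

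An equilibrium need not be optimal at states that it never visits. The next lemma shows that such states are negligible.

**Lemma 6.2.** *For $n\ge m+1$, the state at time $n$ has a positive density on $(0,1)^m$. Consequently, every $\sigma^i_n(x)$ is carried by optimal actions for a.e. $x$.*

*Proof.* Let $Y_{n-1}$ be the state after the move at time $n-1$ and before resampling. For $n\ge1$, the state at time $n$ has density
$$d_n(y)=\beta^{-m}\,\mathbb P\bigl(y_i\in W(Y_{n-1,i})\text{ for all }i\bigr).$$
Fix $s\in\{0,1\}^m$, and let $O_k=\prod_{i\le k}\operatorname{int}W(s_i)\times M^{m-k}$. We show by induction on $k$ that $d_n>0$ on $O_k$ for all $n\ge k+1$. The case $k=0$ holds because every window contains $M$.

Let $k\ge1$ and $y\in O_k$. Consider the states $x\in O_{k-1}$ such that $x_k\in I_{s_k}$ and $y_i\in W(x_i)$ for all $i<k$. The last condition holds whenever each $x_i$ is close to the endpoint $s_i$ of $W(s_i)$. These states therefore have positive Lebesgue measure, and hence positive probability at time $n-1$.

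From these states, team $k$ almost surely chooses the target $s_k$, by Lemma 5.1 and (O1). It is selected with probability $1/m$, and then $y_i\in W(Y_{n-1,i})$ for all $i$. Thus $d_n(y)>0$.

As $s$ varies, the sets $O_m$ cover $(0,1)^m$. The second assertion follows from Lemma 5.1. ∎

### 6.3. The response of team 1

We measure the reaction of the other teams by
$$e_n(x)=\kappa\,\chi_B(x)\sum_{j\ge2}\int(c^j-x_j)^2\,\sigma^j_n(x)(da^j),\qquad G_n=\int e_n(x)\,dx.$$

**Lemma 6.3.** *For each $n$, team 1 has the same unique optimal target $1/2-\tau_n$ at all states with $x_1\in E$. Moreover,*
$$0\le\tau_n\le C\sup_{k>n}G_k,\tag{7}$$
*and $\tau_n=0$ implies $G_k=0$ for every $k\ge n+2$.*

*Proof.* We first show that $\bar V^1_n(y)=u_n(y_1)$ for a nondecreasing function $u_n$. Suppose that this holds at time $n+1$, and put $\gamma'=\gamma(m-1)/m$. By (2), (4) and (O2),
$$V^1_n(x)=\phi_n(x_1)+\gamma'u_{n+1}(x_1)+e_n(x),\qquad\phi_n(t)=\min_c\Bigl[\ell^1(t,c)+\frac\gamma mu_{n+1}(c)\Bigr].$$
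The function $\phi_n$ is constant on $E$.

The function $e_n$ vanishes unless $x_{-1}\in I^{m-1}$, and every window contains $I$. Hence $\bar V^1_n(y)=u_n(y_1)$, where
$$u_n(t)=\frac1\beta\int_{W(t)}\bigl(\phi_n+\gamma'u_{n+1}+\tilde e_n\bigr),\qquad\tilde e_n(x_1)=\beta^{1-m}\int e_n(x)\,dx_{-1}.$$
Both endpoints of $W(t)$ lie in $E$, and $\tilde e_n$ vanishes outside $I'$. Therefore, for a.e. $t$,
$$u_n'(t)=\frac b\beta\,\tilde e_n(bt+\beta)+\frac{b\gamma'}\beta\bigl[u_{n+1}(bt+\beta)-u_{n+1}(bt)\bigr]\ \ge\ 0.\tag{8}$$
This backward induction proves the claim for every finite horizon. The claim passes to the uniform limit, and then (8) holds for all $n$.

The first term in (8) vanishes outside $I$ and has integral $\beta^{-m}G_n$. Let $\Omega_n$ and $\iota_n$ be the increments of $u_n$ across $[0,1]$ and across $I$. Since $I\subset W(t)$ and $b<\beta$, integrating (8) gives
$$\Omega_n\le\beta^{-m}G_n+\gamma\,\Omega_{n+1},\qquad\iota_n\ge\beta^{-m}G_n+\frac{b\gamma'|I|}\beta\,\iota_{n+1}.$$
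Thus $\Omega_n\le C\sup_{k\ge n}G_k$, and $\iota_n=0$ implies $G_k=0$ for all $k\ge n$.

On $N$ only the second term of (8) remains. So $u'_{n+1}$ is $C\kappa$-Lipschitz on $N$, where it satisfies
$$\frac{b\gamma'}\beta\,\iota_{n+2}\le u'_{n+1}\le\Omega_{n+2}.$$
For small $\kappa$, the function $(c-\frac12)^2+\frac\gamma mu_{n+1}(c)$ is therefore strictly convex on $N$. By (O2) it has a unique minimizer $1/2-\tau_n$ on $[0,1]$, and
$$2\tau_n=\frac\gamma m\,u'_{n+1}(1/2-\tau_n).$$
The two bounds on $u'_{n+1}$ give the two assertions. ∎

### 6.4. Proof of Theorem 4.4

For $j\ge2$, define the error
$$h^j_n(x)=\chi_R(x)\Bigl(\int\psi_j\,d\sigma^1_n(x)-p_j(x)\Bigr).$$
Equation (4) reads
$$V^j_n(x)=\kappa h^j_n(x)+\min_c\Bigl[\ell^j(x_j,c)+\frac\gamma m\bar V^j_{n+1}(c,x_{-j})\Bigr]+\frac\gamma m\sum_{i\ne j}\int\bar V^j_{n+1}(c^i,x_{-i})\,\sigma^i_n(x)(da^i).\tag{9}$$

**Step 1, the reactions eventually vanish.** Since $\min_c\ell^j=0$, equation (9) gives
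$$\|\bar V^j_n\|\le\kappa\|\bar h^j_n\|+\gamma\|\bar V^j_{n+1}\|.\tag{10}$$
On $B$ we have $\ell^j(x_j,c)=(c-x_j)^2$. Comparing an optimal target $c$ with the target $x_j$ gives $(c-x_j)^2\le2\|\bar V^j_{n+1}\|$. By Lemma 6.2,
$$G_n\le C\kappa\max_{j\ge2}\|\bar V^j_{n+1}\|,\qquad n\ge m+1.\tag{11}$$

Suppose that $\tau_n>0$ for every $n\ge m+1$, and let $\tau^*\in(0,\delta]$ be the supremum of these numbers. By (O2) and Lemma 6.1, at a.e. $x\in R$ team 1 has only one optimal action. It is $\mathsf a_k(x,\tau_n)$, for the index $k$ such that $x\in Z_k(\tau_n)$. Hence, for $n\ge m+1$,
$$h^j_n=\chi_R\bigl(\mathbf 1_{Z_j(\tau_n)}-p_j\bigr)\ \text{ a.e.},\qquad\text{and so}\qquad\|\bar h^j_n\|\le C\tau^*.$$
Now (10), (11) and (7) successively give
$$\sup_{n\ge m+1}\|\bar V^j_n\|\le C\kappa\tau^*,\qquad\sup_{n\ge m+1}G_n\le C\kappa^2\tau^*,\qquad\tau^*\le C\kappa^2\tau^*.$$
For small $\kappa$ this is a contradiction.

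Thus $\tau_{n_1}=0$ for some $n_1\ge m+1$. By Lemma 6.3, $G_n=0$ and $\tau_n=0$ for all $n\ge n_1+2$.

**Step 2, from averages to pointwise values.** As in [15], we recover a value function by differentiating its integrals. Fix $n\ge n_1+3$ and $j\ge2$.

Since $G_{n-1}=0$, team $j$ chooses the target $x_j$ at time $n-1$ for a.e. $x\in B$. By Lemma 6.2, the point $c=x_j$ then minimizes
$$(c-x_j)^2+\frac\gamma m\bar V^j_n(c,x_{-j}).$$
By continuity this holds for every $x\in B$. Applying it at two points $x,x'\in B$ that differ only in coordinate $j$, we get
$$\frac\gamma m\,\bigl|\bar V^j_n(x)-\bar V^j_n(x')\bigr|\le(x_j-x_j')^2.$$
So $\bar V^j_n$ does not depend on $x_j$ in $B$. In particular, the distribution $\partial_1\cdots\partial_m\bar V^j_n$ vanishes on $B$.

By the definition of the box average, this distribution is the function
$$x\longmapsto(b/\beta)^m\sum_{s\in\{0,1\}^m}(-1)^{m-|s|}\,V^j_n(bx+\beta s),$$
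where $|s|=\sum_is_i$. Since $R=bB$, we obtain
$$\sum_{s\in\{0,1\}^m}(-1)^{|s|}\,V^j_n(z+\beta s)=0\qquad\text{for a.e. }z\in R.\tag{12}$$

**Step 3, identification of the lottery.** All the points $z+\beta s$ in (12) lie in $E^m$. Almost everywhere on $E^m$, team 1 chooses the target $1/2$ and the other teams choose $0$. There, (9) becomes
$$V^j_n(x)=\kappa h^j_n(x)+\frac\gamma m\Bigl[\bar V^j_{n+1}(\tfrac12,x_{-1})+\sum_{i\ge2}\bar V^j_{n+1}(0,x_{-i})\Bigr].\tag{13}$$
Each term in the bracket is independent of one coordinate, so it contributes nothing to the alternating sum (12). Moreover, $z+\beta s\notin R$ when $s\ne0$. Therefore (12) reduces to $h^j_n=0$ a.e. on $R$.

Since $\tau_n=0$, (O2) and Lemma 6.2 show that $\sigma^1_n(x)$ is carried by $\mathsf a_1(x),\dots,\mathsf a_m(x)$ for a.e. $x\in R$. The identity $h^j_n=0$ then says that $\mathsf a_j(x)$ has weight $p_j(x)$. This holds for every $j\ge2$, and hence also for $j=1$, which proves (3). The assertion about the density is Lemma 6.2. ∎

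## 7. Proof of the Main Result

It remains to decide which devices can produce all lotteries on $m$ points. The following lemma is elementary, and we claim no novelty for it. For $m=2$ it is essentially Kakeya's condition on subsums [11]. Greedy and geometric constructions of this kind are familiar in minimum entropy coupling [4, 16]. Appendix B contains a proof.

**Lemma 7.1.** *Let $\rho$ be a device on $\Theta$, and let $m\ge2$.*

1. *If $\rho$ is $m$-divisible, there is a Borel map $\xi:\Delta_m\times\Theta\to[m]$ such that $\xi(p,\cdot)$ has law $p$ under $\rho$ for every $p$.*
2. *Otherwise, there is a nonempty relatively open set $O\subset\Delta_m$ containing no image of $\rho$.*
3. *The $m$-divisible devices satisfy the conclusions of Corollary 4.5(1).*

*Proof of Theorem 4.3.* Clearly (1) implies (2).

Assume (3). Take the equilibrium of Proposition 5.3 and the maps $\xi^i$ of Lemma 7.1. Let $K^i(z,a^i)$ be a jointly Borel disintegration of $a^i$ along its first marginal [12, Corollary 1.26]. The stationary closed-loop policies
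$$\pi^i(z,\mu,\theta)=K^i\bigl(z,\,a^i_{\xi^i(p^i(\mu),\theta)}(\mu)\bigr)$$
induce this equilibrium through (1). By Lemma 5.1 they form a Nash equilibrium, so statement (1) holds.

Suppose now that (3) fails. After relabeling the teams, $\rho^1$ is not $m$-divisible. Let $O$ be the corresponding set in Lemma 7.1. Choose a smooth map $p:\mathbb R^m\to\Delta_m$ with $p(R)=\Delta_m$. For example, with $L$ large, take
$$p_k(x)=\sin^2(Lx_k)\prod_{l<k}\cos^2(Lx_l)\quad(k<m),\qquad p_m(x)=\prod_{l<m}\cos^2(Lx_l).$$

The game of Theorem 4.4 for this $p$ belongs to $\mathcal C_m$. The set $R\cap p^{-1}(O)$ is nonempty and open. In any Nash equilibrium, (3) would therefore hold at some time and at some point $x$ of this set. By (1), the vector $p(x)\in O$ would be an image of $\rho^1$, which is impossible. Hence statement (2) fails. ∎

The game in this proof does not depend on the device. A single game with smooth costs rules out every device of team 1 that is not $m$-divisible, for every initial law.

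*Proof of Corollary 4.5.* Part (1) follows from Theorem 4.3 and Lemma 7.1. For part (2), apply Theorem 4.4 with $p=(1/m,\dots,1/m)$. For part (3), take $p=(\mathbf 1_A,1-\mathbf 1_A,0,\dots,0)$, where the Borel set $A$ and its complement both have positive measure in every nonempty open set. In every neighborhood of a point of $R$, the strategy then equals each of $\delta_{\mathsf a_1(x)}$ and $\delta_{\mathsf a_2(x)}$ on a set of positive measure. ∎

**Remark 7.1.** Theorem 4.3 does not extend to all games satisfying Assumptions 1–3. With one-point state spaces and two individual actions, these assumptions allow the repetition of any continuous game on $[0,1]^2$.

Take the zero-sum game with cost $k(a^1-a^2)$, where $k(t)=1/(2-\cos2\pi t)$. The uniform lottery is optimal for both players, so every optimal lottery has a constant convolution with $k$. No Fourier coefficient of $k$ vanishes, so every optimal lottery is uniform. In this game no purely atomic device suffices.

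## 8. Conclusion

In the class $\mathcal C_m$, the atomless randomization of [13] can be weakened to $m$-divisibility and no further. The obstruction appears with two sites per team, turn-by-turn moves and smooth additive costs. Neither absolutely continuous common noise nor dependence on the date removes it. With Lipschitz costs, the same dynamics can force arbitrary Borel behavior on a box of mean fields.

The lower bound concerns exact equilibria in closed-loop Markov policies. It makes no claim about approximate equilibria or policies with memory. Our additive costs depend on all the mean fields, and they do not have the more special form of the sufficient condition in [13, Section 7.2]. We do not know whether $m$ actions are needed for costs of that form, or whether Theorem 4.4 holds for $\beta\le1/2$.

## Appendix A. Proofs for Section 5

*Proof of Lemma 5.1.* The functions $Q^i_n$ are Carathéodory. By the measurable maximum theorem [1, Theorem 18.19], the minima in (4) are attained by Borel selectors. Let player $i$ use any level-1 policy against $\sigma^{-i}$. Telescoping shows that its total cost is
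$$\int V^i_0\,d\hat\eta+\sum_{n\ge0}\gamma^n\,\mathbb E\bigl[Q^i_n(\mu_n,a^i_n)-V^i_n(\mu_n)\bigr].$$
Every term of the series is nonnegative, and all of them vanish for the pure policy given by the selectors. This proves part 1.

Every closed-loop deviation induces a level-1 deviation with the same cost. Conversely, the pure best response just constructed is induced by a closed-loop policy that ignores the device: disintegrate the selected action along its first marginal. This proves part 2. ∎

*Proof of Lemma 5.2.* Fix a Borel selector $o$ of $U$. At every state where $h$ is additive,
$$h(\mu,a)=\sum_ih\bigl(\mu,a^i,o^{-i}(\mu)\bigr)-(m-1)\,h(\mu,o(\mu)),\qquad a\in U(\mu).\tag{14}$$
Each term is a bounded Carathéodory function of the state and at most one action. Continuity follows from the definition of the narrow topology.

For the converse we use the standard Rademacher sequence. Since $\lambda$ is atomless, there are independent Borel sets $\Gamma_n$ of measure $1/2$, and $\mathbf 1_{\Gamma_n}\to1/2$ in the weak-$*$ topology. Fix a player $i$ and Borel selectors $a,\tilde a$ of $U$.

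In a first sequence of profiles, all players follow $a$ on $\Gamma_n$ and $\tilde a$ elsewhere. In a second sequence, player $i$ alone does the opposite. Both sequences converge narrowly to the profile in which each player $j$ uses $\frac12(\delta_{a^j}+\delta_{\tilde a^j})$. The weak-$*$ limits of $h_\sigma$ along the two sequences must agree, so
$$h(\mu,a)+h(\mu,\tilde a)=h(\mu,\tilde a^i,a^{-i})+h(\mu,a^i,\tilde a^{-i})\qquad\lambda\text{-a.e.}$$

Let $a$ and $\tilde a$ range over a countable family of selectors that is dense in every $U(\mu)$ [1, Corollary 18.14]. By continuity in the actions, outside one null set the identity holds for all $i$ and all $a,\tilde a\in U(\mu)$. It says that the effect of changing $a^i$ does not depend on $a^{-i}$. Changing the coordinates of $o(\mu)$ one at a time then gives (14). ∎

## Appendix B. Proofs for Sections 6 and 7

*Proof of Lemma 6.1.* This is a quantitative form of the chattering construction used in relaxation theory [2]. Let $\Lambda_k=p_1+\dots+p_k$, so that $\Lambda_0=0$ and $\Lambda_m=1$. For $\tau\ne0$, let $\Lambda^\tau_k(x)$ be the average of $\Lambda_k$ over $x+[0,|\tau|]^m$. This function is jointly continuous in $(x,\tau)$ and $|\tau|^{-1}$-Lipschitz in $x_1$.

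Put $w_\tau(x)=2\operatorname{dist}(x_1/\tau^2,\mathbb Z)\in[0,1]$, and define
$$Z_k(\tau)=\bigl\{x\in\overline R:\Lambda^\tau_{k-1}(x)\le w_\tau(x)\le\Lambda^\tau_k(x)\bigr\},\qquad Z_k(0)=\overline R.$$
The resulting sets $Z_k$ are closed and cover $\overline R\times[-\delta,\delta]$.

The slopes of $w_\tau$ are $\pm2\tau^{-2}$. Hence $w_\tau-\Lambda^\tau_k$ is strictly monotone in $x_1$ on each half-period, and $\{w_\tau=\Lambda^\tau_k\}$ is null. These null sets contain all the overlaps.

On an $x_1$-interval of length $\tau^2$, the function $w_\tau$ is uniformly distributed on $[0,1]$. On the same interval, $\Lambda^\tau_k$ varies by at most $|\tau|$ and $\chi_R$ by at most $C\tau^2$. Cut each line of $\mathsf W$ in the direction $x_1$ into such intervals and one shorter remainder. This gives
$$\Bigl|\int_{\mathsf W}\chi_R\bigl(\mathbf 1_{\{w_\tau\le\Lambda^\tau_k\}}-\Lambda^\tau_k\bigr)\Bigr|\le C|\tau|.$$
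Moving the average onto the test function, we also have
$$\Bigl|\int_{\mathsf W}\chi_R\,(\Lambda^\tau_k-\Lambda_k)\Bigr|\le\sup_{z\in[0,|\tau|]^m}\bigl\|(\chi_R\mathbf 1_{\mathsf W})(\cdot-z)-\chi_R\mathbf 1_{\mathsf W}\bigr\|_{L^1}\le C|\tau|.$$
Combine the two estimates, and take the difference between the indices $k$ and $k-1$. ∎

*Proof of Lemma 7.1.* **Part 1.** Regard $p_1,\dots,p_m$ as the capacities of $m$ bins, and place the atoms in decreasing order of mass. Before atom $k$ is placed, the remaining capacities sum to $T_k$. The largest of them is therefore at least $T_k/m\ge r_k$. Put the atom in that bin, breaking ties by the smallest index.

The limiting capacities are nonnegative and sum to the mass of the atomless part. If this mass is positive, divide that part in the required proportions by means of a uniform variable defined on it. All these choices are Borel in $p$.

**Part 2.** If $mr_k>T_k$, then $T_{k+1}<\min\{1,(m-1)r_k\}$. Hence the set
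$$O=\Bigl\{p\in\Delta_m:\ \max_{j<m}p_j<r_k,\ \ \sum_{j<m}p_j>T_{k+1}\Bigr\}$$
is relatively open and nonempty. Suppose that a map $\Theta\to[m]$ has law $p\in O$. It must send the first $k$ atoms to $m$, because each of them is heavier than every $p_j$ with $j<m$. Then $\sum_{j<m}p_j\le T_{k+1}$, a contradiction.

**Part 3.** A device with finitely many values has a last atom, for which $r_k=T_k$. It is therefore not $m$-divisible.

For the entropy bound we may assume that $\rho$ is purely atomic. Let $q_k=r_k/T_k\in(0,1/m]$, and let $\mathsf h$ be the binary entropy function. From $r_k=q_k\prod_{l<k}(1-q_l)$ and Tonelli's theorem,
$$-\sum_kr_k\log_2r_k=\sum_kT_k\,\mathsf h(q_k)=\sum_kr_k\,\frac{\mathsf h(q_k)}{q_k}\ \ge\ m\,\mathsf h(1/m).$$
The inequality holds because $\mathsf h(q)/q$ is strictly decreasing. The right-hand side equals $m\log_2m-(m-1)\log_2(m-1)$. Equality holds exactly when every $q_k$ equals $1/m$, that is, for the geometric law, which is $m$-divisible. ∎
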